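# Short Proofs of the Convergence Guarantees for Interacting Particle Latent Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Kuntz and Akyildiz support their particle method for training latent diffusion models with two theorems: a gradient flow converges exponentially fast, and its particle discretization has an error bounded uniformly in time. We give short, independent proofs of both. The first rests on one convexity inequality, obtained with one-variable calculus. The second is a one-step recursion that compares the algorithm with exact posterior samples. Neither uses optimal transport theory or stochastic calculus. The error bound comes with explicit constants, and its particle term improves from $N^{-1/2}$ to $(MN)^{-1/2}$ for $M$ data points.

## 1 INTRODUCTION

Interacting Particle Latent Diffusion (IPLD; Wang et al., 2025) trains a latent diffusion model without an encoder. It keeps $N$ latent particles for each of $M$ data points, moves them by Langevin steps, and uses them to estimate the parameter gradient. For strongly log-concave models, Wang et al. prove that the underlying flow converges exponentially fast (their Theorem 3.1). They also prove that the basic algorithm has error $\mathcal O(h^{1/2}+N^{-1/2})$ at step size $h$, up to a geometrically decaying term (their Theorem 3.2).

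Their proofs build on Caprio et al. (2025). The first uses Wasserstein geodesics, displacement convexity and an Otto–Villani argument. The second uses the first, together with well-posedness of a McKean–Vlasov equation, propagation of chaos and an Euler–Maruyama estimate. We show that none of these tools is needed.

**Contributions.**

- **(C1)** We prove the flow theorem in the full form given in Appendix C.1 of Wang et al., with the same constants (Theorem 3.1). A single inequality, applied in its two directions, gives both functional inequalities that the theorem requires.
- **(C2)** We prove the error bound without using the flow (Theorem 3.2). The algorithm is compared with one auxiliary sequence whose law is known exactly and is the same at every step.

**Paper structure.** Section 2 describes the model and Section 3 states the theorems. Section 4 credits earlier work, and Section 5 discusses the scope of the results. The complete proofs are in the appendices.

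**Notation.** We write $\vartheta=(\theta,\phi)\in\mathbb R^D$ for the diffusion and decoder parameters, $z\in\mathbb R^d$ for the latent variable, and $|\cdot|$ for the Euclidean norm. The set $\mathcal P_2$ consists of the laws on $\mathbb R^d$ with finite second moment, and $W_2$ is the quadratic Wasserstein distance. We identify a law with its density and omit $\mathrm dz$ from integrals.

## 2 PRELIMINARIES

Let $p_\phi(x|z)$ be the decoder and $\mathcal L_D(\theta,z)$ the diffusion loss. For the data point $x^m$, the tilted joint density of Wang et al. is $\tilde p_\vartheta(x^m,z)=e^{-U_m(\vartheta,z)}$, where
$$U_m(\vartheta,z)=\mathcal L_D(\theta,z)-\log p_\phi(x^m|z).$$
The model enters only through these potentials. Define
$$\mathcal E_m(\vartheta)=-\log\int e^{-U_m(\vartheta,\cdot)},\qquad \pi^m_\vartheta=e^{\mathcal E_m(\vartheta)-U_m(\vartheta,\cdot)},\qquad \tilde\ell=-\frac1M\sum_m\mathcal E_m .$$
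Thus $\pi^m_\vartheta$ is the tilted posterior, and $\tilde\ell$ is the tilted log-likelihood to be maximized.

The free energy is $\tilde F(\vartheta,q^{1:M})=\frac1M\sum_mF_m(\vartheta,q^m)$, where
$$F_m(\vartheta,q)=\int\big(\log q+U_m(\vartheta,\cdot)\big)\,q=\mathcal E_m(\vartheta)+D_{\rm KL}(q\,\|\,\pi^m_\vartheta).\tag{1}$$
If $\vartheta_\star$ maximizes $\tilde\ell$ and $\pi^m_\star:=\pi^m_{\vartheta_\star}$, then (1) shows that $(\vartheta_\star,\pi_\star^{1:M})$ minimizes $\tilde F$. The minimum is $\tilde F_\star=-\tilde\ell(\vartheta_\star)$. We measure the distance to this point by
$$\mathsf d_\star(\vartheta,q^{1:M})^2=|\vartheta-\vartheta_\star|^2+\frac1M\sum_mW_2(q^m,\pi^m_\star)^2 .$$

## 3 INTERACTING PARTICLE LATENT DIFFUSION

### 3.1 The gradient flow

With $f^m_t=\log q^m_t+U_m(\vartheta_t,\cdot)$, the flow is
$$\dot\vartheta_t=-\frac1M\sum_m\int\nabla_\vartheta U_m(\vartheta_t,\cdot)\,q^m_t,\qquad \partial_tq^m_t=\nabla\cdot(q^m_t\nabla f^m_t).\tag{2}$$
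Each assumption in this section is implied by the one with the same label in Wang et al.

**A1 (Model regularity).** Each $U_m$ is finite, differentiable in $\vartheta$, and twice continuously differentiable in $z$.

**A2 (Regularity of solutions).** The curve $(\vartheta_t,q_t^{1:M})_{t\ge0}$ is a classical solution of (2). Here $\vartheta_t$ is $C^1$, each $q^m_t$ belongs to $\mathcal P_2$, and $(t,z)\mapsto q^m_t(z)$ is positive and $C^{1,2}$ on $[0,\infty)\times\mathbb R^d$.

**A3 (Strong log-concavity).** Each $U_m$ is $\lambda$-strongly convex in $(\vartheta,z)$, with $\lambda>0$.

**Theorem 3.1.** *Under A1–A3, $\tilde\ell$ has a unique maximizer $\vartheta_\star$. Writing $\tilde F_t=\tilde F(\vartheta_t,q_t^{1:M})$, we have for all $t\ge0$*
$$|\vartheta_t-\vartheta_\star|\le\mathsf d_\star(\vartheta_t,q_t^{1:M})\le\sqrt{\frac{2(\tilde F_t-\tilde F_\star)}{\lambda}}\le\sqrt{\frac{2(\tilde F_0-\tilde F_\star)}{\lambda}}\;e^{-\lambda t}.$$

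*Proof (Sketch).* A coordinate-by-coordinate change of variables shows that $F_m$ lies above its tangent by a quadratic term. Taking the tangent at the minimizer bounds the distance by the energy gap. Taking it at the current state bounds the gap by its rate of decrease. The full proof is in Appendix A.2. ∎

### 3.2 The particle algorithm

Let the $\xi^{m,n}_k$ be independent standard Gaussian vectors in $\mathbb R^d$. The algorithm is
$$\begin{aligned}\vartheta_{k+1}&=\vartheta_k-\frac h{MN}\sum_{m,n}\nabla_\vartheta U_m(\vartheta_k,Z_k^{m,n}),\\ Z^{m,n}_{k+1}&=Z^{m,n}_k-h\nabla_zU_m(\vartheta_k,Z^{m,n}_k)+\sqrt{2h}\,\xi^{m,n}_k .\end{aligned}\tag{3}$$
It starts from a point $\vartheta_0$ and particles $Z_0^{m,n}\sim q^m_0\in\mathcal P_2$. The initial particles are independent of the noise, but need not be independent of each other.

**A4 (Lipschitz gradient).** Each $\nabla U_m$ is $L$-Lipschitz in $(\vartheta,z)$.

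**Theorem 3.2.** *Under A1, A3 and A4, $\tilde\ell$ has a unique maximizer $\vartheta_\star$. For $0<h\le2/(\lambda+L)$ and all $N,T\in\mathbb N$,*
$$\mathbb E\big[|\vartheta_T-\vartheta_\star|^2\big]^{1/2}\le\frac{L\sqrt d}{\lambda}\left(\frac{2h}9+\frac1{\lambda MN}\right)^{1/2}+C(1-\lambda h)^T,$$
*where $C^2=|\vartheta_0-\vartheta_\star|^2+\frac1M\sum_m\iint|z-y|^2\,q_0^m(\mathrm dz)\,\pi^m_\star(\mathrm dy)$.*

This implies Theorem 3.2 of Wang et al. The first term is their $C_{h,N}$, the constant $C$ is independent of $(h,N,T)$, and $\rho=e^{-\lambda h}$. We need neither A2 nor their separate Lipschitz hypothesis on the tilting penalty.

*Proof (Sketch).* Freeze the parameter at $\vartheta_\star$ and move independent posterior samples by Newton's equation, using the algorithm's noise as initial velocity. These samples stay exactly stationary and satisfy (3) up to a small residual. Since (3) is a contraction, the residuals sum geometrically. The full proof is in Appendix A.3. ∎

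## 4 RELATED WORK

**Interacting particle algorithms.** For $M=1$, scheme (3) is the particle gradient descent of Kuntz et al. (2023). Caprio et al. (2025) introduced the extended Talagrand and log-Sobolev inequalities, (6) and (7) below, and proved the error bound that Wang et al. adapt. They also prove a contraction estimate for $\mathsf d_\star$ along the flow. Zhang and Akyildiz (2026) analyze a more general class of methods, again through a mean-field limit. Sharrock and Akyildiz (2026) obtain bounds of similar structure for a scheme with an added transport step.

Akyildiz et al. (2025) add noise to the parameter update, which turns the whole system into a rescaled Langevin algorithm. We borrow their weighted norm. Marks et al. (2025) obtain the rate $(MN)^{-1/2}$ for that noisy variant by invoking a Langevin error bound. This reduction does not apply directly to (3), whose parameter update has no added noise.

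**Comparison with a stationary process.** Contraction plus a local error at stationarity is the method of Dalalyan (2017) and Durmus and Moulines (2019) for the Langevin algorithm. Nguyen and Vu (2026) use a stationary array of particles in mean-field variational inference. It is well known that a Langevin step is one leapfrog step of Hamiltonian Monte Carlo (Neal, 2011). Numerical and exact Hamiltonian chains are compared by Mangoubi and Smith (2017) and by Durmus and Eberle (2024). Our proof of Theorem 3.2 combines these ideas, with the parameter of the comparison process held at $\vartheta_\star$.

**Transport proofs of functional inequalities.** Deriving both the Talagrand and log-Sobolev inequalities from one above-tangent inequality is the approach of Cordero-Erausquin (2002); see also Otto and Villani (2000). The triangular map is due to Rosenblatt (1952) and Knothe (1957). Its use for entropy inequalities follows Talagrand (1996), Bogachev et al. (2005), and Cordero-Erausquin and Gozlan (2017). Lemma A.3 is that argument with a Euclidean parameter added.

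## 5 DISCUSSION

The two theorems have separate elementary causes. The flow converges because the free energy lies above its tangents. The algorithm is accurate because it contracts and because exact posterior samples almost satisfy its update. The individual techniques are classical, and our contribution is to assemble them into direct proofs.

Like the original theorems, ours cover strongly log-concave models and the basic scheme (3). They do not cover the subsampled and preconditioned versions used in practice. We also do not claim that the order $h^{1/2}$ is sharp: for the plain Langevin algorithm, Pedrotti and Whalley (2026) obtain order $h$ by a finer argument.

## A Proofs of Theoretical Results

We assume A1 and A3 throughout, and drop the index $m$ when it is fixed. A finite convex function whose partial derivatives exist everywhere is $C^1$ (Rockafellar, 1970, §25), so $U$ is $C^1$. Strong convexity gives, for some constant $c_0$,
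$$e^{-U(\vartheta,z)}\le c_0\,e^{-\lambda(|\vartheta|^2+|z|^2)/4}.$$
Hence $\pi_\vartheta\in\mathcal P_2$, and $\mathcal E$ is continuous and tends to $+\infty$ at infinity. In particular, $\tilde\ell$ has a maximizer. We fix one and call it $\vartheta_\star$.

### A.1 The First-Order Condition

**Lemma A.1.** *Each integral $\int|\nabla_\vartheta U_m|\,e^{-U_m}$ is locally bounded in $\vartheta$, and*
$$\sum_m\int\nabla_\vartheta U_m(\vartheta_\star,\cdot)\,\pi^m_\star=0.\tag{4}$$

*Proof.* Identity (4) is $\nabla\tilde\ell(\vartheta_\star)=0$, once we may differentiate $\int e^{-U}$ under the integral sign. Under A4, both this and the local bound follow from dominated convergence.

Without A4, convexity gives, for every unit vector $v$,
$$U(\vartheta+v,0)\ge U(\vartheta,z)+\langle\nabla_\vartheta U,v\rangle-\langle\nabla_zU,z\rangle .$$
Since $U$ is bounded below, $|\nabla_\vartheta U|\le c_1+\langle\nabla_zU,z\rangle$ for $\vartheta$ in a bounded set. The divergence theorem then yields
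$$\int_{|z|>R}|\nabla_\vartheta U|\,e^{-U}\le(c_1+d)\int_{|z|>R}e^{-U}+R\int_{|z|=R}e^{-U}.$$
The right side tends to $0$ as $R\to\infty$, uniformly on that set. This proves the local bound and justifies the differentiation. ∎

### A.2 Proof of Theorem 3.1

**Lemma A.2 (Triangular map).** *Let $q,r$ be positive continuous probability densities on $\mathbb R^d$. There is a map $\mathsf T$ sending $q$ to $r$ such that $\mathsf T_i$ is increasing and locally absolutely continuous on almost every line parallel to the $i$th axis, and*
$$q=r(\mathsf T)\prod_i\partial_i\mathsf T_i\quad\text{a.e.}$$

*Proof.* Factor $q(z)=\prod_iq_i(z_i|z_{<i})$ and $r(y)=\prod_ir_i(y_i|y_{<i})$ into conditional densities, with distribution functions $G_i$ and $H_i$. For almost every value of the conditioning variables, these densities are locally bounded away from zero. So $G_i$ and $H_i$ are absolutely continuous bijections from $\mathbb R$ onto $(0,1)$ with locally Lipschitz inverses.

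Define $\mathsf T_1,\dots,\mathsf T_d$ successively by
$$H_i(\mathsf T_i\,|\,\mathsf T_{<i})=G_i(z_i\,|\,z_{<i}).$$
Under $q$, the right sides are independent uniform variables. By induction on $i$, the map is therefore defined a.e. and has law $r$. As a function of $z_i$, the component $\mathsf T_i$ is the composition of $G_i$ with a locally Lipschitz increasing function, so it has the stated regularity. Differentiating in $z_i$ gives $r_i(\mathsf T_i|\mathsf T_{<i})\,\partial_i\mathsf T_i=q_i(z_i|z_{<i})$ a.e. Multiply over $i$. ∎

Given $(\vartheta,q)$, put
$$f=\log q+U(\vartheta,\cdot),\qquad g=\int\nabla_\vartheta U(\vartheta,\cdot)\,q,\qquad J=\int|\nabla f|^2q .$$
Since $qf\ge-e^{-U}$, the integral $F(\vartheta,q)=\int fq$ is well defined in $(-\infty,\infty]$. Fix smooth compactly supported cutoffs with $0\le\chi_R\le1$, $\chi_R=1$ on $\{|z|\le R\}$, and $|\nabla\chi_R|\le2/R$.

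**Lemma A.3 (Tangent inequality).** *Let $q,r\in\mathcal P_2$ be positive and continuous, with $q$ locally Lipschitz. Suppose that $\nabla_\vartheta U(\vartheta,\cdot)\in L^1(q)$ and $J<\infty$. Put $u(z)=\mathsf T(z)-z$, with $\mathsf T$ from Lemma A.2. Then, for every $a\in\mathbb R^D$,*
$$F(\vartheta+a,r)\ge F(\vartheta,q)+\langle g,a\rangle+\frac\lambda2|a|^2+\int\Big(\langle\nabla f,u\rangle+\frac\lambda2|u|^2\Big)q.\tag{5}$$

*Proof.* Lemma A.2 with $\log x\le x-1$ gives the first inequality below, and A3 gives the second:
$$\log r(\mathsf T)\ge\log q-\sum_i\partial_iu_i,$$
$$U(\vartheta+a,\mathsf T)\ge U+\langle\nabla_\vartheta U,a\rangle+\langle\nabla_zU,u\rangle+\frac\lambda2\big(|a|^2+|u|^2\big).$$
On the right, $U$ and its gradients are evaluated at $(\vartheta,z)$. Add the two inequalities and integrate against $\chi_Rq$. Integration by parts in one variable at a time gives
$$-\int\chi_Rq\sum_i\partial_iu_i=\int\chi_R\langle\nabla\log q,u\rangle q+\int\langle\nabla\chi_R,u\rangle q .$$
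Fubini's theorem applies here because $u\in L^2(q)$ and $\partial_iu_i\ge-1$. The last integral is $\mathcal O(1/R)$. Combine $\nabla\log q+\nabla_zU=\nabla f$ and let $R\to\infty$. Since $\mathsf T$ sends $q$ to $r$, the left side tends to $F(\vartheta+a,r)$, and we obtain (5). ∎

*Proof of Theorem 3.1.*

**The tangent at the minimizer.** Let $q^1,\dots,q^M\in\mathcal P_2$ be positive and continuous. Apply (5) from $(\vartheta_\star,\pi^m_\star)$ to $(\vartheta,q^m)$ and average over $m$. At the base point $f$ is constant, and the terms $\langle g,a\rangle$ cancel by (4). Moreover, $\int|u|^2\pi_\star^m\ge W_2(q^m,\pi_\star^m)^2$, because $\mathsf T$ provides a coupling. Hence
$$\tilde F(\vartheta,q^{1:M})-\tilde F_\star\ge\frac\lambda2\,\mathsf d_\star(\vartheta,q^{1:M})^2.\tag{6}$$
This is the middle inequality of the theorem. Taking $q^m=\pi^m_\vartheta$ gives $\tilde\ell(\vartheta_\star)-\tilde\ell(\vartheta)\ge\frac\lambda2|\vartheta-\vartheta_\star|^2$, so the maximizer is unique.

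**The tangent at the current state.** Let $g^m_t$ and $J^m_t$ be the quantities $g$ and $J$ at $(\vartheta_t,q^m_t)$. By (2), $\frac1M\sum_mg^m_t=-\dot\vartheta_t$. Put
$$I_t=|\dot\vartheta_t|^2+\frac1M\sum_mJ^m_t .$$
If $I_t<\infty$, apply (5) from $(\vartheta_t,q^m_t)$ to $(\vartheta_\star,\pi^m_\star)$ and average over $m$. Using $\langle x,y\rangle+\frac\lambda2|y|^2\ge-|x|^2/(2\lambda)$ on both pairs of terms gives
$$2\lambda(\tilde F_t-\tilde F_\star)\le I_t.\tag{7}$$
This is trivially true when $I_t=\infty$.

**Decay.** Differentiating under the integral and integrating by parts,
$$\frac{\mathrm d}{\mathrm dt}F_m(\vartheta_t,q^m_t)=\int(f_t^m+1)\,\nabla\cdot(q_t^m\nabla f_t^m)+\langle g^m_t,\dot\vartheta_t\rangle=-J^m_t+\langle g^m_t,\dot\vartheta_t\rangle .$$
Averaging over $m$ gives $\frac{\mathrm d}{\mathrm dt}\tilde F_t=-I_t$. We use only the consequence
$$\tilde F_t+\int_s^tI_\tau\,\mathrm d\tau\le\tilde F_s,\qquad0\le s\le t.\tag{8}$$
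Wang et al. regard these two operations as covered by A2. Appendix B proves (8) without that convention.

By (8), $\tilde F_t$ is nonincreasing. So (7) and (8) give
$$\big(1+2\lambda(t-s)\big)(\tilde F_t-\tilde F_\star)\le\tilde F_s-\tilde F_\star .$$
Apply this on $n$ equal subintervals of $[0,t]$ and let $n\to\infty$. The result is $\tilde F_t-\tilde F_\star\le e^{-2\lambda t}(\tilde F_0-\tilde F_\star)$, which is the last inequality of the theorem. ∎

### A.3 Proof of Theorem 3.2

This proof does not use Appendix A.2. Index the $P=MN$ particles by $i=(m,n)$, and write $U_i=U_m$ and $\pi^i_\star=\pi^m_\star$. For a random state $X=(\vartheta,Z^{1:P})$, define
$$\|X\|^2=\mathbb E\Big[|\vartheta|^2+\frac1P\sum_i|Z^i|^2\Big].$$
Write (3) as $X_{k+1}=S(X_k)+(0,\sqrt{2h}\,\xi_k)$, where $S$ is deterministic.

**Step 1: $S$ is a contraction.** The map $\mathrm{id}-h\nabla U_i$ is $(1-\lambda h)$-Lipschitz. Indeed, after mollifying $U_i$, its Jacobian is symmetric with eigenvalues in $[1-Lh,\,1-\lambda h]$, and $Lh-1\le1-\lambda h$.

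The map $S$ applies $\mathrm{id}-h\nabla U_i$ to each pair $(\vartheta,Z^i)$ and then averages the $P$ resulting parameters. By Jensen's inequality,
$$\|S(X)-S(X')\|\le(1-\lambda h)\|X-X'\|.\tag{9}$$

**Step 2: a stationary sequence driven by the same noise.** Let $V_i=U_i(\vartheta_\star,\cdot)$ and $\tau=\sqrt{2h}$. Draw $Y^i_0\sim\pi^i_\star$ independently of each other, of $X_0$, and of the noise. Given $Y^i_k$, solve
$$\ddot y=-\nabla V_i(y),\qquad y(0)=Y^i_k,\qquad\dot y(0)=\xi^i_k,$$
and set $Y^i_{k+1}=y(\tau)$. The solution exists for all times because $\nabla V_i$ is Lipschitz.

The flow of $(y,\dot y)$ conserves the energy $V_i(y)+|\dot y|^2/2$. Its vector field is divergence free, so it also preserves volume. It therefore preserves $\pi^i_\star\otimes\mathcal N(0,I)$. By induction, for each $k$ the $Y^i_k$ are independent with laws $\pi^i_\star$, and $\dot y(s)$ is standard Gaussian for every $s$. In particular,
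$$\mathbb E\big[|y(s)-y(0)|^2\big]^{1/2}\le s\sqrt d .$$

Taylor's formula gives
$$Y^i_{k+1}=Y^i_k-h\nabla V_i(Y^i_k)+\sqrt{2h}\,\xi^i_k+\Delta^i_k,$$
where $\Delta^i_k=-\int_0^\tau(\tau-s)\big[\nabla V_i(y(s))-\nabla V_i(y(0))\big]\mathrm ds$. By A4 and Minkowski's inequality,
$$\mathbb E|\Delta^i_k|^2\le\Big(L\sqrt d\int_0^\tau(\tau-s)\,s\,\mathrm ds\Big)^2=\frac29L^2d\,h^3.\tag{10}$$

**Step 3: the parameter residual.** Put $\Gamma_k=\frac1P\sum_i\nabla_\vartheta U_i(\vartheta_\star,Y^i_k)$. By (4), $\mathbb E\Gamma_k=0$. If $y_i$ minimizes $V_i$, then strong convexity and integration by parts give
$$\lambda\,\mathbb E|Y^i_k-y_i|^2\le\mathbb E\langle\nabla V_i(Y^i_k),Y^i_k-y_i\rangle=d .$$
The summands of $\Gamma_k$ are independent, and each is an $L$-Lipschitz function of $Y^i_k$. Hence
$$\mathbb E|\Gamma_k|^2\le\frac1{P^2}\sum_iL^2\,\mathbb E|Y^i_k-y_i|^2\le\frac{L^2d}{\lambda P}.\tag{11}$$

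**Step 4: the recursion.** The state $X^\star_k=(\vartheta_\star,Y^{1:P}_k)$ satisfies
$$X^\star_{k+1}=S(X^\star_k)+(0,\sqrt{2h}\,\xi_k)+(h\Gamma_k,\Delta_k).$$
Subtracting this from (3) cancels the noise. With $e_k=\|X_k-X_k^\star\|$, estimates (9)–(11) give
$$e_{k+1}\le(1-\lambda h)\,e_k+hL\sqrt d\left(\frac{2h}9+\frac1{\lambda P}\right)^{1/2}.$$
Since $e_0=C$, summing the geometric series yields
$$\mathbb E\big[|\vartheta_T-\vartheta_\star|^2\big]^{1/2}\le e_T\le C(1-\lambda h)^T+\frac{L\sqrt d}\lambda\left(\frac{2h}9+\frac1{\lambda MN}\right)^{1/2}.$$
This holds for every maximizer $\vartheta_\star$, with the same iterates. Letting $T\to\infty$, and then $h\to0$ and $N\to\infty$, shows that the maximizer is unique. ∎

**Remark A.4.** The bound on $e_T$ also controls the mean-square distance from the particles to independent exact posterior samples. The proof applies unchanged to any square-integrable initial state independent of the noise, with $C=e_0$.

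## B Justification of the Dissipation Inequality

We derive (8) from A1–A3, assuming no decay of the solution at infinity. This appendix is not needed for Theorem 3.2, nor for Theorem 3.1 under the convention of Wang et al.

Fix $m$ and $0\le s\le t$. For $b>0$, define the $C^1$ function
$$\beta(x)=\begin{cases}x-b-1,&x\le b,\\-e^{b-x},&x>b.\end{cases}$$
Along the flow, put $w=q\beta'(f)=\min(q,e^{b-U})$ and
$$F^b=b+1+\int q\beta(f),\qquad J^b=\int_{\{f<b\}}|\nabla f|^2q,\qquad g^b=\int w\,\nabla_\vartheta U .$$
At each time, $(F^b,J^b,g^b)\to(F,J,g)$ as $b\to\infty$. For $F^b$, use $\min(f,b)\le b+1+\beta(f)\le f$. For the other two, use monotone and dominated convergence.

**The truncated inequality.** Since $\beta(x)+\beta'(x)=-(b-x)_+$, equation (2) gives
$$\partial_t\big(q\beta(f)\big)=-(b-f)_+\nabla\cdot(q\nabla f)+w\langle\nabla_\vartheta U,\dot\vartheta\rangle .$$
Integrate against $\chi_R^2$. Integration by parts and Young's inequality give, for $0<\varepsilon<1$,
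$$\frac{\mathrm d}{\mathrm dt}\int\chi_R^2\,q\beta(f)\le-(1-\varepsilon)\int_{\{f<b\}}\chi_R^2|\nabla f|^2q+\frac4{\varepsilon R^2}\int q(b-f)_+^2+\int\chi_R^2\,w\langle\nabla_\vartheta U,\dot\vartheta\rangle .$$
The functions $|q\beta(f)|$, $q(b-f)_+^2$ and $w$ are all at most $e^{b-U}$. By Lemma A.1, we may therefore integrate over $[s,t]$, let $R\to\infty$, and then let $\varepsilon\to0$. This gives
$$F^b_t+\int_s^t\big(J^b_\tau-\langle g^b_\tau,\dot\vartheta_\tau\rangle\big)\,\mathrm d\tau\le F^b_s.\tag{12}$$

**Removing the truncation.** To apply Fatou's lemma, we need a lower bound on the integrand that is uniform in $b$. Suppose that $J^b<\infty$, and let $c=\int w\in(0,1]$. Since $\log w+U=\min(f,b)$, the quantities $g$ and $J$ for the density $w/c$ are $g^b/c$ and $J^b/c$.

Apply (5) from $(\vartheta,w/c)$ to $(\vartheta+a,\pi_{\vartheta+a})$. Using (1) and completing the square in $u$, we get
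$$\mathcal E(\vartheta+a)\ge\mathcal E(\vartheta)+\frac1c\Big(\langle g^b,a\rangle-\frac{J^b}{2\lambda}\Big).$$
The choice $a=\dot\vartheta/(2\lambda)$ yields
$$J^b-\langle g^b,\dot\vartheta\rangle\ge-2\lambda\,\Big|\mathcal E\Big(\vartheta+\frac{\dot\vartheta}{2\lambda}\Big)-\mathcal E(\vartheta)\Big| .$$
This also holds when $J^b=\infty$. The right side is continuous in time and does not depend on $b$. Fatou's lemma therefore lets us send $b\to\infty$ in (12). Averaging over $m$ and using $\frac1M\sum_mg^m_\tau=-\dot\vartheta_\tau$ gives (8). ∎
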